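# Duality and randomization with few atoms in nonlinear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lagrangian dual D of the problem

$$\mathrm P\mapsto\inf_x\{f_0(x)\mid f_i(x)\le b_i,\ i=1,\dots,m\}$$

is also the dual of a randomized problem PP. Under solvability and compactness hypotheses, Lasserre showed that the value of D is attained in PP with $s+1$ atoms, where $s$ is the number of active constraints. Under the same hypotheses we obtain $\lceil (s+1)/c\rceil$ atoms. The integer $c\ge1$ is the codimension of the set of nearby multipliers at which a duality gap can occur.

We prove that $c\ge r+1$ if the nearby Lagrangians have minimizer sets with no reduced cohomology below degree $r$. The same holds if they are $C^2$ and their non-minimal critical points have index at least $r$. In both cases, for $r\ge1$, any number $k\ge m/r$ of equally likely points closes the gap exactly. Under the first condition we determine the worst-case number of atoms for every $m$, every $r$ and every number of variables.

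**Contents.** 1 Introduction · 2 On the number of atoms · 3 The homogeneous case · References · A–D Proofs of Theorems 1–4

## 1 Introduction

Let $f_0,\dots,f_m$ be continuous functions on $X=\mathbb R^n$. Write $g=(f_i-b_i)_{i=1}^m$ and $L(x,\lambda)=f_0(x)+\lambda\cdot g(x)$. With P one associates

$$\mathrm D\mapsto\sup_{\lambda\ge0}\inf_{x\in X}L(x,\lambda),\qquad
\mathrm{PP}\mapsto\inf_\mu\Big\{\int f_0\,d\mu\ \Big|\ \int g\,d\mu\le0\Big\},$$

where $\mu$ ranges over the probability measures for which the $f_i$ are integrable.

Suppose that each constraint is strict at some feasible point, and that $L(\cdot,\lambda)$ is bounded below for some $\lambda\ge0$. Lasserre [18, Theorems 1 and 3] proved that $\max\mathrm D=\inf\mathrm{PP}$. Suppose also that PP is solvable and that $L(\cdot,\lambda^*)$ has a compact set of minimizers, where $\lambda^*$ solves D. Then some optimal measure has at most $s+1$ atoms, $s$ being the number of constraints active at that measure. (The statement in [18] says "every" optimal measure. It must be read as "some", since mixtures of optimal measures are optimal.)

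One atom suffices exactly when $\min\mathrm P=\max\mathrm D$. The number of atoms therefore measures how much randomization is needed to close the duality gap.

Three kinds of refinement are known.

- **Additive savings.** Connectedness saves one point in Carathéodory's theorem (Fenchel; see [14]). Bárány and Karasev [6] save $r$ points for compact sets whose linear images in $\mathbb R^r$ are all convex.
- **Criteria for one atom.** There is no gap if all minimizer sets of the Lagrangian are acyclic, by the method of [10, 13]. On a compact domain, Chandrasekaran, Duff, Rodriguez and Shu [9] show that a continuous selection of minimizers is enough, and that connected minimizer sets are enough for a single constraint.
- **Quadratic data.** About $\sqrt{2m}$ atoms suffice [7, 20]. We do not improve this special case.

Our purpose is to obtain a *multiplicative* saving for general continuous data. Theorem 1 divides Lasserre's bound by the codimension of a set of multipliers, with no additional hypothesis. Theorem 2 bounds this codimension from below. For example, the bound is halved if the minimizer sets are connected, or if the Lagrangians have the strict saddle property.

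Under these conditions the atoms can also be given equal weights. A problem made of sufficiently many identical blocks then has no duality gap at all. Shapley–Folkman estimates [5, 11] need no such conditions, but give only a small or asymptotically vanishing gap.

Theorem 3 gives bounds that do not depend on $m$, and Theorem 4 gives matching examples. Homogeneous problems are treated last.

Several ideas in the proofs are borrowed. The principle that a set with highly connected support sets contains a skeleton of its convex hull comes from the theory of tight embeddings [15, 16]. The equal-weight argument extends a theorem of Dobbins [12] from polytopes to convex bodies, following the proof of Blagojević, Frick and Ziegler [8]. A related division by connectivity appears in the covering theorem of Aharoni and Berger for simplicial complexes [1].

## 2 On the number of atoms

Unless stated otherwise, $X$ may be any metric space.

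**Assumption S:** *There are $\lambda^*\ge0$, a compact set $Z\subset X$, and a measure $\mu^*$ on $Z$ that is feasible for PP, such that $\int f_0\,d\mu^*=\inf_XL(\cdot,\lambda^*)$.*

The hypotheses of [18] recalled above imply Assumption S, with $Z$ any compact set containing the minimizers of $L(\cdot,\lambda^*)$. It also holds with $Z=X$ if $X$ is compact and P has a strictly feasible point.

For $\lambda\in\mathbb R^m$ put

$$q(\lambda)=\min_ZL(\cdot,\lambda),\qquad Z(\lambda)=\arg\min_ZL(\cdot,\lambda),\qquad G(\lambda)=\operatorname{conv}g(Z(\lambda)).$$

The function $q$ is concave, and $G(\lambda)$ is its superdifferential at $\lambda$. Fix any $\delta>0$ and let

$$\Lambda=\{\lambda\ge0:\|\lambda-\lambda^*\|_\infty\le\delta\},$$

with interior $\Lambda^\circ$. The normal cone of $\Lambda$ at $\lambda^*$ is $N=\{y\le0:\lambda^*\cdot y=0\}$.

Assumption S gives

$$q(\lambda^*)\le\int L(\cdot,\lambda^*)\,d\mu^*\le\int f_0\,d\mu^*\le q(\lambda^*).$$

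Hence $q(\lambda^*)=\max\mathrm D=\min\mathrm{PP}$ and $\int g\,d\mu^*\in G(\lambda^*)\cap N$. In particular $\lambda^*$ maximizes $q$ on $\Lambda$. Moreover,

$$\text{every probability measure }\mu\text{ on }Z(\lambda^*)\text{ with }\int g\,d\mu\in N\text{ solves PP.}\tag{1}$$

### 2.1 The multipliers at which a gap occurs

Define

$$\Sigma=\{\lambda\in\Lambda^\circ: g(Z(\lambda))\text{ is not convex}\}.$$

By complementary slackness, $\Sigma$ consists of the $\lambda\in\Lambda^\circ$ that are dual optimal for some right-hand side at which the problem restricted to $Z$ has a gap. At each such $\lambda$ the minimizer of the Lagrangian is not unique.

A measure is called *$k$-uniform* if it equals $\frac1k\sum_{j=1}^k\delta_{x_j}$, with repetitions allowed.

**Theorem 1** *Let Assumption S hold.*

*(a) If $\Sigma$ is empty, then $\min\mathrm P=\max\mathrm D$.*

*(b) Otherwise $\Sigma$ has Hausdorff dimension $m-c$ for an integer $c\ge1$, and PP has an optimal solution with at most*

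$$\Big\lceil\frac{d+1}{c}\Big\rceil\text{ atoms},\qquad d=\min\{s,\dim G(\lambda^*)\},$$

*where $s\le m$ is the number of constraints active at that solution.*

*(c) In case (b), PP has a $k$-uniform optimal solution for every $k\ge1$ with $k(c-1)\ge d$.*

Appendix A contains the proof. When two isolated minimizers with different constraint values exchange roles across a hypersurface of multipliers, $c=1$ and we recover the bound of [18]. In every case with $c\ge2$, at most $\lceil(s+1)/2\rceil$ atoms are needed.

Part (c) concerns the deterministic problem

$$\min\Big\{\frac1k\sum_{j=1}^kf_0(x_j)\ \Big|\ \frac1k\sum_{j=1}^kf_i(x_j)\le b_i,\ i=1,\dots,m\Big\},$$

whose dual is again D. It says that this problem is solvable and has no duality gap.

### 2.2 Connected minimizers and strict saddles

A compact metric space is called *acyclic below $r$* if it is nonempty and its reduced Čech cohomology with $\mathbb Z_2$ coefficients vanishes in degrees $0,\dots,r-1$. For $r=1$ this means connected. Points, compact convex sets and $(r-1)$-connected finite complexes are acyclic below $r$. We write $\mathcal H^j$ for $j$-dimensional Hausdorff measure.

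**Condition T($r$):** *$Z(\lambda)$ is acyclic below $r$ for every $\lambda\in\Lambda^\circ\setminus\Xi$, where $\mathcal H^{m-r}(\Xi)=0$ if $r<m$, and $\Xi=\emptyset$ if $r\ge m$.*

**Condition M($r$), $r\ge1$:** *$X$ is a smooth manifold and the $f_i$ are $C^2$. For every $\lambda\in\Lambda^\circ$ we have $Z(\lambda)\subset\operatorname{int}Z$, and the Hessian of $L(\cdot,\lambda)$ has at least $r$ negative eigenvalues at each critical point in $\operatorname{int}Z\setminus Z(\lambda)$.*

T(0) always holds, and M(1) is the usual strict saddle property. Condition M($r$) is local in $x$ as well as in $\lambda$: if the minimizers of $L(\cdot,\lambda^*)$ form a compact set, $Z$ may be any compact neighbourhood of it, with $\delta$ small.

**Theorem 2** *Let Assumption S hold, together with T($r$) or M($r$). Then $\Sigma$ is empty or $c\ge r+1$. Consequently PP has an optimal solution with at most $\lceil(s+1)/(r+1)\rceil$ atoms, $s$ being its number of active constraints. If $r\ge1$, PP has a $k$-uniform optimal solution for every $k\ge m/r$.*

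The proof is in Appendix B.

**Example.** Let the $f_i$ be linear on $X=\{U\in\mathbb R^{\ell\times p}:U'U=I\}$, where $\ell>p$, and suppose there is a strictly feasible point. Take $Z=X$. By the singular value decomposition, a linear function given by a matrix of rank $j$ is minimized on a copy of the manifold of $(p-j)$-frames in $\mathbb R^{\ell-j}$. This manifold is $(\ell-p-1)$-connected, so T($\ell-p$) holds. Thus $\lceil(m+1)/(\ell-p+1)\rceil$ atoms suffice. The one-atom range $m\le\ell-p$ is that of Song and Xia [22]; see also [9].

### 2.3 Few variables

**Theorem 3** *Let Assumption S hold with $X=\mathbb R^n$, and suppose that one of the following cases applies:*

*(a) T($r$) holds with $\Xi=\emptyset$ and $n\le r$; put $e=n$.*

*(b) T($r$) holds with $\Xi=\emptyset$ and $n\le2r$; put $e=n+1$.*

*(c) M($r$) holds; put $e=n(n+3)/2$.*

*Then, for any $m$, PP has an optimal solution with at most $\lceil(e+1)/(r+1)\rceil$ atoms, and a $k$-uniform optimal solution for every $k\ge e/r$.*

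See Appendix C. There is no gap in case (a), and two atoms suffice in case (b). For instance, a problem in the plane with connected minimizer sets needs at most two atoms, however many constraints it has.

### 2.4 Sharpness

For $n,m\ge1$ and $r\ge0$ let

$$d(n,m,r)=\begin{cases}\min\{m,n\},&n\le r,\\ \min\{m,n+1\},&r<n\le2r,\\ m,&n>2r.\end{cases}$$

**Theorem 4** *(a) Consider the problems on $\mathbb R^n$ with $m$ constraints and a strictly feasible point that satisfy Assumption S and T($r$) with $\Xi=\emptyset$. The number of atoms needed to solve PP is, in the worst case, exactly*

$$\Big\lceil\frac{d(n,m,r)+1}{r+1}\Big\rceil.$$

*All these problems have a $k$-uniform optimal solution if and only if $kr\ge d(n,m,r)$.*

*(b) For all $m,r\ge1$, some problem on a compact manifold satisfies Assumption S and M($r$) and needs $\lceil(m+1)/(r+1)\rceil$ atoms.*

The examples are constructed in Appendix D. We make no claim of sharpness for Theorem 3(c).

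## 3 The homogeneous case

Let the $f_i$ be forms of the same even degree $p$ on $\mathbb R^n$. The minimizers of the Lagrangian then form a cone, and we recover compactness by passing to projective space.

**Corollary 5** *Suppose that $\min\mathrm{PP}=\max\mathrm D$, that $\lambda^*$ solves D, and that some $w=\sum_{i=1}^ma_if_i$ is positive away from $0$. Suppose that T($r$) holds for the sets of minimizers of $(f_0+\sum_i\lambda_if_i)/w$ on $\mathbb RP^{n-1}$. Then PP has an optimal solution with at most $\lceil m/(r+1)\rceil$ atoms. In particular $\min\mathrm P=\max\mathrm D$ if $m\le r+1$.*

**Proof:** Let $\mu$ solve PP and put $\gamma=\int w\,d\mu$. If $\gamma=0$ then $\mu=\delta_0$. Otherwise push the probability measure $\gamma^{-1}w\,d\mu$ forward by $x\mapsto(\gamma/w(x))^{1/p}x$. This preserves the integral of every $f_i$, so Assumption S holds for the problem on $Z=\{w=\gamma\}/\pm1$.

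On $Z$ we have $L=\gamma(f_0+\sum_i\lambda_if_i)/w-\lambda\cdot b$, so T($r$) holds. Also $a\cdot g$ is constant on $Z$, so $\dim G(\lambda^*)\le m-1$. Apply Theorems 1 and 2. ♠

### 3.1 Example: two constraints

Take $m=2$ and $r=1$ in Corollary 5. There is no gap, in any even degree, as soon as the projective minimizer sets are connected outside a set of multipliers of length zero. For quadratic forms these sets are projectivized eigenspaces and are always connected. This gives back the known absence of a gap for two quadratic constraints [21].

## References

[1] R. Aharoni and E. Berger. The intersection of a matroid and a simplicial complex, *Trans. Amer. Math. Soc. 358*, pp. 4895–4917, 2006.

[2] G. Alberti, L. Ambrosio and P. Cannarsa. On the singularities of convex functions, *Manuscripta Math. 76*, pp. 421–435, 1992.

[3] R.D. Anderson and V.L. Klee. Convex functions and upper semi-continuous collections, *Duke Math. J. 19*, pp. 349–357, 1952.

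[4] E. Asplund. A $k$-extreme point is the limit of $k$-exposed points, *Israel J. Math. 1*, pp. 161–162, 1963.

[5] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization, *Math. Oper. Res. 1*, pp. 225–245, 1976.

[6] I. Bárány and R. Karasev. Notes about the Carathéodory number, *Discrete Comput. Geom. 48*, pp. 783–792, 2012.

[7] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom. 13*, pp. 189–202, 1995.

[8] P. Blagojević, F. Frick and G.M. Ziegler. Barycenters of polytope skeleta and counterexamples to the topological Tverberg conjecture, via constraints, *J. Eur. Math. Soc. 21*, pp. 2107–2116, 2019.

[9] V. Chandrasekaran, T. Duff, J.I. Rodriguez and K. Shu. Lagrangian dual sections: a topological perspective on hidden convexity, arXiv:2510.06112, 2025.

[10] G. Debreu. A social equilibrium existence theorem, *Proc. Nat. Acad. Sci. USA 38*, pp. 886–893, 1952.

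[11] S.S. Dey and J. Xu. Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective, arXiv:2601.19003, 2026.

[12] M.G. Dobbins. A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces, *Invent. Math. 199*, pp. 287–292, 2015.

[13] S. Eilenberg and D. Montgomery. Fixed point theorems for multi-valued transformations, *Amer. J. Math. 68*, pp. 214–222, 1946.

[14] O. Hanner and H. Rådström. A generalization of a theorem of Fenchel, *Proc. Amer. Math. Soc. 2*, pp. 589–593, 1951.

[15] W. Kühnel. *Tight Polyhedral Submanifolds and Tight Triangulations*, Springer, 1995.

[16] N.H. Kuiper. Minimal total absolute curvature for immersions, *Invent. Math. 10*, pp. 209–238, 1970.

[17] D.G. Larman and C.A. Rogers. Paths in the one-skeleton of a convex body, *Mathematika 17*, pp. 293–314, 1970.

[18] J.B. Lasserre. Duality and randomization in nonlinear programming, *ANZIAM J. 42(E)*, pp. E27–E68, 2001.

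[19] J. Matoušek. *Using the Borsuk–Ulam Theorem*, Springer, 2003.

[20] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res. 23*, pp. 339–358, 1998.

[21] B.T. Polyak. Convexity of quadratic transformations and its use in control and optimization, *J. Optim. Theory Appl. 99*, pp. 553–583, 1998.

[22] M. Song and Y. Xia. Linear programming on the Stiefel manifold, *SIAM J. Optim. 34*, 2024.

[23] E.H. Spanier. *Algebraic Topology*, McGraw-Hill, 1966.

## A Proof of Theorem 1

The *$r$-skeleton* of a closed convex set is the union of its faces of dimension at most $r$, exposed or not. We write $N_C(\lambda)$ for the normal cone of $C$ at $\lambda$, and $P_W$ for orthogonal projection onto $W$. Four published results are used.

- **Vietoris–Begle** [23, §6.9]. A continuous surjection of compact metric spaces whose fibres are acyclic below $t$ induces isomorphisms in Čech cohomology in degrees less than $t$, and an injection in degree $t$.
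- **Anderson–Klee** [2, 3]. For a finite convex function on $\mathbb R^p$ and $j\le p$, the set where the subdifferential has dimension at least $j$ has $\sigma$-finite $\mathcal H^{p-j}$ measure.
- **Asplund** [4]. Each point of the $r$-skeleton of a convex body is a limit of points lying in exposed faces of dimension at most $r$.
- **Dold** [19, Ch. 6]. Let $k$ be prime and let $T$ be the $k$-fold join of $\mathbb Z_k$. Every continuous map $T\to\mathbb R^k$ that is equivariant for cyclic shifts meets the diagonal.

### A.1 Small faces need no randomization

For $\lambda\in\Lambda$ put $E(\lambda)=G(\lambda)-N_\Lambda(\lambda)$.

**Lemma 6** *Let T($r$) hold. If $\lambda\in\Lambda$ and $y$ lies in the $r$-skeleton of $E(\lambda)$, then $g(x)-y\in N_\Lambda(\lambda)$ for some $x\in Z(\lambda)$. In particular, for $\lambda\in\Lambda^\circ$ the set $g(Z(\lambda))$ contains the $r$-skeleton of $G(\lambda)$.*

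**Proof:** Put $L_y(x,\lambda)=L(x,\lambda)-\lambda\cdot y$ and $q_y(\lambda)=q(\lambda)-\lambda\cdot y$. Then $y\in E(\lambda)$ exactly when $\lambda$ maximizes $q_y$ on $\Lambda$.

For a compact convex set $C$, the pair $(x,\lambda)$ is a saddle point of $L_y$ on $Z\times C$ exactly when $x\in Z(\lambda)$ and $g(x)-y\in N_C(\lambda)$. We use the following *exchange property*: if $(x,\lambda')$ is a saddle point and $\lambda$ maximizes $q_y$ on $C$, then $(x,\lambda)$ is a saddle point. Indeed,

$$L_y(x,\lambda)\le\max_CL_y(x,\cdot)=q_y(\lambda')\le q_y(\lambda)\le L_y(x,\lambda).$$

*Step 1. If $\dim C=j\le r$ and $Z(\lambda)$ is acyclic below $r$ for all $\lambda\in C$, then $L_y$ has a saddle point on $Z\times C$.*

We adapt the argument of [13]. The case $j=0$ is trivial. Let $W$ be the direction space of $C$ and $\pi$ the nearest-point map onto $C$. Let $B$ be a large closed ball in $\operatorname{aff}C$ with centre $z_0$. On the compact set $\Gamma=\{(z,x):z\in B,\ x\in Z(\pi z)\}$ define

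$$h(z,x)=z-\pi z-P_W(g(x)-y)\in W.$$

The difference $h-(z-z_0)$ is bounded independently of $B$. So over $\partial B$, the map $h$ is homotopic in $W\setminus\{0\}$ to $(z,x)\mapsto z-z_0$. By Vietoris–Begle, the latter map is nonzero on $\tilde H^{j-1}$, whereas $\tilde H^{j-1}(\Gamma)=0$. Hence $h$ vanishes at some $(z,x)\in\Gamma$. Since $z-\pi z\in N_C(\pi z)$, the pair $(x,\pi z)$ is a saddle point.

*Step 2. The lemma holds if $\dim E(\lambda)\le r$.*

Let $W$ now be the direction space of $E(\lambda)$, and let $C=\Lambda\cap(\lambda+W)$. The set $P_{W^\perp}\Xi$ is empty or Lebesgue null in $W^\perp$. So for each $\varepsilon\in(0,1)$ there is $v\in\Lambda^\circ$ such that $(1-\varepsilon)C+\varepsilon v\subset\Lambda^\circ\setminus\Xi$.

Apply Step 1 to this set and let $\varepsilon\to0$ along a subsequence. We obtain a saddle point on $Z\times C$. By the exchange property, some $x\in Z(\lambda)$ satisfies

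$$g(x)-y\in N_C(\lambda)=N_\Lambda(\lambda)+W^\perp,$$

where the equality holds because $\Lambda$ is polyhedral. Both $g(x)-y$ and $N_\Lambda(\lambda)$ lie in $W$, so $g(x)-y\in N_\Lambda(\lambda)$.

*Step 3. The general case.*

By Step 2 we may assume $r<m$. The function $\varphi(y')=\max_\Lambda q_{y'}$ is finite and convex. Its subgradients at $y'$ are the vectors $-\lambda'$ with $\lambda'\in\Lambda$ and $y'\in E(\lambda')$. The proper exposed faces of $\operatorname{epi}\varphi$ are therefore the graphs of $\varphi$ over the sets $E(\lambda')$. In particular $(y,\varphi(y))$ lies in the $r$-skeleton of $\operatorname{epi}\varphi$.

Apply Asplund's theorem to the intersection of $\operatorname{epi}\varphi$ with a closed ball centred at this point. A hyperplane supporting the intersection at an interior point of the ball also supports $\operatorname{epi}\varphi$, and it exposes faces of equal dimension in the two sets. We obtain $y_j\to y$ and $\lambda_j\in\Lambda$ with $y_j\in E(\lambda_j)$ and $\dim E(\lambda_j)\le r$.

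Step 2 gives saddle points of $L_{y_j}$ on $Z\times\Lambda$. A cluster point of these is a saddle point of $L_y$, and the exchange property concludes the proof. ♠

### A.2 Recovering a convex set from its skeleton

**Lemma 7** *Let $H$ be a compact convex set of dimension $d$. Let $Y\subset H$ be closed and contain the $r$-skeleton of $H$. Let $y\in H$ and $k\ge1$.*

*(i) If $k(r+1)\ge d+1$, then $y$ is a convex combination of $k$ points of $Y$.*

*(ii) If $kr\ge d$, then $y$ is the mean of $k$ points of $Y$.*

For polytopes, (i) is folklore and (ii) is Dobbins's theorem [12]. The proof of (i) follows a connected set in a 1-skeleton, in the spirit of [17].

**Proof:** We may assume $H\subset\mathbb R^d$ with $d\ge1$. For a compact convex set $Q\subset\mathbb R^p$, let $Q^u$ be the face on which $z\mapsto u\cdot z$ is maximal. We first show:

$$\text{for almost all }(v_1,\dots,v_j),\quad\dim Q^u\le j-1\ \text{ for every }u\in\operatorname{conv}\{v_1,\dots,v_j\}.\tag{2}$$

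The face $Q^u$ is the subdifferential at $u$ of the support function of $Q$. So the $F_\sigma$ set $\{u:\dim Q^u\ge j\}$ is empty or has $\sigma$-finite $\mathcal H^{p-j}$ measure. Its projection along any subspace of dimension at most $j-1$ is therefore null. Fixing the differences $v_i-v_1$ and applying Fubini's theorem gives (2).

(i) We use induction on $k$. If $k=1$, then $H=Y$. Let $k\ge2$, let $K$ be the cone over $\{1\}\times H$, and put

$$\hat y=(1,y),\qquad Q=K\cap(\hat y-K).$$

Choose $v_1$ near $(-1,0)$ and $v_2$ near $(1,0)$ satisfying (2). Then $Q^{v_1}=\{0\}$ and $Q^{v_2}=\{\hat y\}$. The union $R$ of the faces $Q^u$, $u\in[v_1,v_2]$, is connected, because $u\mapsto Q^u$ is upper semicontinuous with connected values.

Let $V(z)$ be the span of the smallest face of $K$ containing $z$. A point $z\in Q$ can be moved both ways within $Q$ along every direction in $V(z)\cap V(\hat y-z)$. For $z\in R$ this intersection thus has dimension at most one, and so

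$$\dim V(z)+\dim V(\hat y-z)\le d+2\le k(r+1)+1.$$

Hence $\dim V(z)\le r+1$ or $\dim V(\hat y-z)\le(k-1)(r+1)$.

In the first case $z$ is a nonnegative multiple of a point of $\{1\}\times Y$. In the second, the induction hypothesis applied to a face of $H$ shows that $\hat y-z$ is a nonnegative combination of $k-1$ such points. These two conclusions define closed sets that cover $R$. The first contains $0$ and the second contains $\hat y$, so they meet. A common point gives the required representation of $\hat y$.

(ii) First let $k$ be prime. Put $Q=\{z\in H^k:\sum_jz_j=ky\}$, and let $\omega$ be the cyclic shift of $(\mathbb R^d)^k$. Choose $v_1,\dots,v_k$ so that all tuples $(\omega^{a_1}v_1,\dots,\omega^{a_k}v_k)$ satisfy (2).

Send the element $a$ of the $i$th factor of the join $T$ to $\omega^av_i$, and extend linearly. This gives an equivariant map $u$ on $T$ with $\dim Q^{u(\tau)}\le k-1$ for all $\tau\in T$.

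For $\varepsilon>0$, the unique maximizer $z^\varepsilon(\tau)$ of $u(\tau)\cdot z-\varepsilon|z|^2$ on $Q$ is continuous and equivariant in $\tau$. By Dold's theorem, for some $\tau$ the $k$ numbers $\operatorname{dist}(z_j^\varepsilon(\tau),Y)$ coincide. Letting $\varepsilon\to0$ along a subsequence gives $\tau\in T$ and $z\in Q^{u(\tau)}$ with all $\operatorname{dist}(z_j,Y)$ equal.

Let $V_j$ be the direction space of the smallest face of $H$ containing $z_j$. The point $z$ can be moved both ways within $Q$ along every $\xi\in\prod_jV_j$ with $\sum_j\xi_j=0$. Thus

$$\sum_j\dim V_j\le d+k-1<k(r+1).$$

Some $z_j$ therefore lies in the $r$-skeleton, and so all the distances are zero.

The case $k=1$ is trivial. For a composite $k=k_1k_2$ we use induction. The set of means of $k_2$ points of $Y$ is closed. By the case $k_2$, applied to faces of $H$, it contains the $k_2r$-skeleton. Apply the case $k_1$ to this set. ♠

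### A.3 End of the proof

The set $\Sigma$ is contained in $\{\dim G\ge1\}$, so $\mathcal H^m(\Sigma)=0$. If $\Sigma=\emptyset$, put $r=m$. Otherwise let $r\in\{0,\dots,m-1\}$ be the largest integer with $\mathcal H^{m-r}(\Sigma)=0$, so that $\mathcal H^{m-r-1}(\Sigma)>0$.

Replace $Z$ by its image under $(f_0,g)$. This changes neither $q$ nor the sets $g(Z(\lambda))$. The new minimizer sets are affine copies of the sets $g(Z(\lambda))$, so T($r$) holds with $\Xi=\Sigma$. Hence the conclusion of Lemma 6 holds for the original problem with this $r$.

In particular $\Sigma\subset\{\dim G\ge r+1\}$. If $\Sigma\neq\emptyset$, the Anderson–Klee theorem shows that its dimension is exactly $m-r-1$. Thus $c=r+1$.

Choose an extreme point $y$ of the set of minimizers of $\sum_iy_i$ on $G(\lambda^*)\cap N$. It is also an extreme point of $G(\lambda^*)\cap N$. Let $s$ be its number of zero coordinates, and let $H$ be the smallest face of $E(\lambda^*)=G(\lambda^*)-N$ containing $y$. We claim:

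$$z=w-\nu\in H,\quad w\in G(\lambda^*),\quad\nu\in N\quad\Longrightarrow\quad\nu=0.\tag{3}$$

Since $y$ is relatively interior to $H$, we can write $y=tz+(1-t)(w'-\nu')$ with $0<t\le1$, $w'\in G(\lambda^*)$ and $\nu'\in N$. Then $y+t\nu+(1-t)\nu'$ lies in $G(\lambda^*)\cap N$. Its coordinate sum would be smaller than that of $y$ if $\nu\ne0$. This proves (3).

By (3), $H$ is a compact convex subset of $G(\lambda^*)$. Also $\dim H\le s$. Otherwise some nonzero direction $v$ of $H$ would vanish on the zero coordinates of $y$, and $y\pm\varepsilon v$ would lie in $G(\lambda^*)\cap N$ for small $\varepsilon$.

By Lemma 6 and (3), the closed set $Y=H\cap g(Z(\lambda^*))$ contains the $r$-skeleton of $H$. Lemma 7 now gives measures on $Z(\lambda^*)$ of the kinds stated in the theorem, each with $\int g\,d\mu=y$. They solve PP by (1). When $r=m$ we obtain a Dirac measure, which proves (a). ♠

## B Proof of Theorem 2

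It suffices to prove that

$$\lambda\in\Lambda^\circ,\quad\dim G(\lambda)\le r\quad\Longrightarrow\quad g(Z(\lambda))=G(\lambda).\tag{4}$$

Then $\Sigma\subset\{\dim G\ge r+1\}$, so $\Sigma$ is empty or has dimension at most $m-r-1$, and Theorem 1 applies. Under T($r$), statement (4) is contained in Lemma 6.

Assume M($r$), and suppose that $y\in G(\lambda)\setminus g(Z(\lambda))$. Let $W$ be the direction space of $G(\lambda)$ and put $h=P_W(g-y)$. Then $h$ has no zero on $Z(\lambda)$.

Let $x_\varepsilon$ minimize $L(\cdot,\lambda)+\varepsilon|h|$ on $Z$. As $\varepsilon\to0$, these points accumulate only in $Z(\lambda)$. For small $\varepsilon$ we thus have $x_\varepsilon\in\operatorname{int}Z$ and $h(x_\varepsilon)\ne0$. Put $u=h(x_\varepsilon)/|h(x_\varepsilon)|$ and $\lambda'=\lambda+\varepsilon u\in\Lambda^\circ$. Up to a constant,

$$L(\cdot,\lambda)+\varepsilon|h|=L(\cdot,\lambda')+\varepsilon(|h|-u\cdot h).$$

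At $x_\varepsilon$ the function $|h|-u\cdot h$ has zero gradient. Its Hessian there is $J'(I_W-uu')J/|h|$, where $J$ is the Jacobian of $h$, and so has rank at most $r-1$.

Therefore $x_\varepsilon$ is a critical point of $L(\cdot,\lambda')$ with at most $r-1$ negative eigenvalues. By M($r$), it lies in $Z(\lambda')$. Monotonicity of the superdifferential of $q$ gives

$$0\ge(g(x_\varepsilon)-y)\cdot(\lambda'-\lambda)=\varepsilon|h(x_\varepsilon)|,$$

a contradiction. ♠

## C Proof of Theorem 3

We first show that $j:=\dim G(\lambda)\le e$ for every $\lambda\in\Lambda^\circ$. Assume $j\ge1$.

*Cases (a) and (b).* We adapt the deleted product and deleted join proofs of the topological Radon and van Kampen–Flores theorems (see [19]).

Let $S$ be a small sphere about $0$ in the direction space of $G(\lambda)$. For $u\in S$ there are $w,w'\in G(\lambda)$ with $u\cdot w<u\cdot w'$. Hence

$$q(\lambda+u)+q(\lambda-u)\le2q(\lambda)+u\cdot(w-w')<2q(\lambda).$$

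The sets $Z(\lambda+u)$ and $Z(\lambda-u)$ are therefore disjoint, since a common point $x$ would have $L(x,\lambda)<q(\lambda)$.

Let $\Gamma$ be a compact metric space with an involution. Suppose that it maps equivariantly onto $S$ with fibres acyclic below $t$, and that it maps equivariantly to the sphere $S^l$. Then

$$l\ge\min\{t,j-1\}.\tag{5}$$

To see this, apply Vietoris–Begle to $\Gamma/\mathbb Z_2\to\mathbb RP^{j-1}$, which has the same fibres. The characteristic class of the double cover $\Gamma\to\Gamma/\mathbb Z_2$ then has a nonzero power of exponent $\min\{t,j-1\}$. This class is also pulled back from $\mathbb RP^l$, so its $(l+1)$st power vanishes.

In case (a), take

$$\Gamma=\{(u,x,x'):u\in S,\ x\in Z(\lambda+u),\ x'\in Z(\lambda-u)\},$$

with the involution $(u,x,x')\mapsto(-u,x',x)$. Its fibres over $S$ are products, which are acyclic below $r$ by the Künneth formula. The map $x-x'\in\mathbb R^n$ is odd and never zero. So (5) gives $n-1\ge\min\{r,j-1\}$. Since $n\le r$, we get $j\le n$.

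In case (b), let $\Gamma$ consist of the points $(u,\theta,\theta x,(1-\theta)x')$, with $u,x,x'$ as before and $\theta\in[0,1]$. The involution is $(u,\theta,a,a')\mapsto(-u,1-\theta,a',a)$. The fibres are joins, which are acyclic below $2r+1$ by the Künneth formula for joins. The map $(2\theta-1,a-a')\in\mathbb R^{n+1}$ is odd and never zero. So $n\ge\min\{2r+1,j-1\}$. Since $n\le2r$, we get $j\le n+1$.

*Case (c).* This is Kuiper's argument for tight immersions [16]. Fix $x\in Z(\lambda)$. The vectors $u$ for which $u\cdot g$ has zero gradient and zero Hessian at $x$ form a subspace of codimension at most $n(n+3)/2$. For such a $u$ and small $\varepsilon$, M($r$) gives $x\in Z(\lambda\pm\varepsilon u)$. Hence $q(\lambda+\varepsilon u)+q(\lambda-\varepsilon u)=2q(\lambda)$, which forces $u$ to be orthogonal to the direction space of $G(\lambda)$. Thus $j\le e$.

*Passage to $\lambda^*$.* If $\Sigma=\emptyset$, Theorem 1(a) suffices. Otherwise $c-1\ge r$ by Theorem 2. By Section A.3, the set $g(Z(\lambda))$ then contains the $r$-skeleton of $G(\lambda)$ for all $\lambda\in\Lambda^\circ$.

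Take compact boxes $\Lambda_i$ increasing to $\Lambda^\circ$. Let $\lambda_i$ maximize $q$ on $\Lambda_i$, and choose $y_i\in G(\lambda_i)\cap N_{\Lambda_i}(\lambda_i)$. Lemma 7 gives a measure $\mu_i$ on $Z(\lambda_i)$, of the required kind, with $\int g\,d\mu_i=y_i$. For $\lambda\in\Lambda_i$,

$$\int L(\cdot,\lambda)\,d\mu_i=q(\lambda_i)+(\lambda-\lambda_i)\cdot y_i\le q(\lambda^*).$$

Along a subsequence the atoms and weights converge. The limit $\mu$ is of the same kind, and $\int L(\cdot,\lambda)\,d\mu\le q(\lambda^*)$ on $\Lambda$. Equality must hold at $\lambda^*$. So $\mu$ is carried by $Z(\lambda^*)$ and $\int g\,d\mu\in N$, and (1) applies. ♠

## D Proof of Theorem 4

(a) The upper bounds follow from Theorems 2 and 3. For the lower bounds, put $d=d(n,m,r)$ and $\Delta=\{y\in\mathbb R^d:y\ge0,\ \sum_iy_i\le1\}$. Let $Y$ be the $r$-skeleton of $\Delta$.

The set $Y$ embeds in $\mathbb R^n$. This is clear if $d\le n$, and it follows from general position if $n>2r$. In the remaining case $d=n+1$ and $r<n$, so $Y$ is a proper subset of the $n$-sphere $\partial\Delta$.

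Let $Z$ be an embedded copy of $Y$. By Tietze's theorem, extend the homeomorphism $Z\to Y$ to a continuous map $f=(f_1,\dots,f_d)$ on $\mathbb R^n$. Put

$$f_0(x)=\operatorname{dist}(x,Z)+\operatorname{dist}_{\ell_1}(f(x),\Delta)-\sum_{i=1}^df_i(x).$$

For $i>d$ put $f_i=0$ and $b_i=1$. The means of $k$ points of $Y$ form a null set whenever $kr<d$. Choose $\bar b=(b_1,\dots,b_d)\in\operatorname{int}\Delta$ outside all these sets. The point of $Z$ where $f=0$ is strictly feasible.

Let $\lambda_i^*=1$ for $i\le d$ and $\lambda^*_i=0$ otherwise, and take $\delta=1/2$. For $\lambda\in\Lambda$ put $u=(\lambda_i-1)_{i\le d}$. Then

$$L(x,\lambda)+\lambda\cdot b\ge\operatorname{dist}(x,Z)+\min_{y\in\Delta}u\cdot y,$$

and on $Z$ the left side equals $u\cdot f(x)$. So the global minimizers of $L(\cdot,\lambda)$ lie in $Z$ and form a copy of the $r$-skeleton of a face of $\Delta$. Such a set is acyclic below $r$, so T($r$) holds with $\Xi=\emptyset$.

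Any measure on $Z$ with $\int f\,d\mu=\bar b$ verifies Assumption S. By complementary slackness, these are exactly the optimal measures. Each point of $Y$ has at most $r+1$ nonzero barycentric coordinates, while $\bar b$ has $d+1$. An optimal measure with $k$ atoms therefore has $k(r+1)\ge d+1$. By the choice of $\bar b$, a $k$-uniform one has $kr\ge d$.

(b) Fix $\gamma$ with $1/(r+2)<\gamma<1/(r+1)$. For $x_0,\dots,x_m,\sigma\in\mathbb R^r$ write $y_i=|x_i|^2$, and let

$$X=Z=\Big\{(x_0,\dots,x_m,\sigma):\ \sum_iy_i=1,\quad\sum_iy_i^2-|\sigma|^2=\gamma\Big\}.$$

The gradients of the two equations are dependent only if $\sigma=0$ and the nonzero $y_i$ are equal. This would make $1/\gamma$ an integer, so $X$ is a compact manifold.

Take $f_i=y_i$ and $b_i=1/(m+1)$ for $i\ge1$, with $f_0=-\sum_{i\ge1}y_i$ and $\lambda^*=(1,\dots,1)$. Then $L(\cdot,\lambda^*)$ is constant, and $y$ takes every unit coordinate vector as a value. So Assumption S holds, and the optimal measures are those under which each $y_i$ has mean $1/(m+1)$.

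We check M($r$). Every Lagrangian has the form $u\cdot y$ plus a constant. At a critical point there are multipliers $\alpha,\beta$ with $\alpha\sigma=0$ and $\rho_ix_i=0$, where $\rho_i=u_i-\beta-2\alpha y_i$. Half the Hessian, on tangent vectors $(\xi,\eta)$, is

$$\sum_i\rho_i|\xi_i|^2-4\alpha\sum_i(x_i\cdot\xi_i)^2+\alpha|\eta|^2.$$

- If $\alpha<0$, then $\sigma=0$. The vectors $(0,\eta)$ are tangent and give $r$ negative directions.
- If $\alpha>0$, then $\sigma=0$ and $\sum_iy_i^2<1/(r+1)$, so at least $r+2$ of the $x_i$ are nonzero. The tangent vectors with $\xi_i=t_ix_i$ and $\eta=0$ form a space of dimension at least $r$, on which the form is negative definite.
- If $\alpha=0$, then $u\cdot y=\beta$. Unless the point is a global minimizer, some $u_i$ is less than $\beta$. Then $x_i=0$, and varying $x_i$ gives $r$ negative tangent directions.

Finally, let an optimal measure have $k$ atoms, with weights $w_j$ and vectors $y^j\ge0$. Then

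$$\frac1{m+1}=\Big|\sum_jw_jy^j\Big|^2\ge\gamma\sum_jw_j^2\ge\frac\gamma k.$$

For $\gamma$ close enough to $1/(r+1)$, this forces $k\ge\lceil(m+1)/(r+1)\rceil$. ♠
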